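# How Far Can Local Gossip Accelerate Nonconvex Federated Optimization? A Lower Bound for Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid federated methods such as HA-Fed take $\tau$ local gradient and gossip steps between server rounds. We ask how many rounds these steps can save for $L$-smooth nonconvex objectives with initial gap $\mathcal F$, mean-square gradient dissimilarity $\zeta^2$ and target gradient norm $\varepsilon$. Let $\theta=\min\{1,\zeta/\varepsilon\}$ and assume $L\mathcal F/\varepsilon^2\gtrsim\log(2/\theta)$. On every gossip graph, we prove that in high dimension every randomized algorithm needs $\Omega\big(L\mathcal F/(\varepsilon^2S\log 2\lambda)\big)$ rounds. Here $\lambda$ is the doubling constant of the graph, and the explicit quantity $S$ measures how quickly a neighborhood collects a fraction of order $\theta^2$ of the clients. For exact gradients and $\zeta\le\varepsilon/40$, a simple relay method matches the bound, up to the factor $\log2\lambda$ and a constant rescaling of $\theta$.

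For exact gradients and $N$ clients in $K$ equal clusters, this determines the optimal speedup over gradient descent up to constants in two regimes. If $K\theta^2$ is large, the speedup is $\min\{\tau,\log(2/\theta)\}$ for every topology. If $K\theta^2$ is small and the clusters are rings, it is $\min\{\tau,\log(1/\theta)+\tau/(N\theta^2)\}$, until a constant number of rounds is reached.

## 1 Introduction

In federated learning, communication with the server is expensive, so clients take many local steps in each round. With heterogeneous data these steps pull the local models apart. Wang, Fang and Chen [1] call the resulting conflict the *dilemma of local steps*. Their method, HA-Fed, groups the clients into clusters and adds a gossip step after every local update. For sufficiently dense clusters, they prove the rate $\mathcal O(1/\sqrt{T\tau M})$ with $T$ rounds and $M$ sampled clients.

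This rate improves with $\tau$, but it is stated for $T>\tau M$. In that range it is never better than the rate $\mathcal O(1/T)$ of one exact gradient step per round. One might hope for much more, especially when the clients are similar, because a round contains $\tau$ sequential steps. This leads to the following question:

*On a given network, and with a given amount of data dissimilarity, how many steps of gradient descent can one round of local updates and gossip replace?*

Existing lower bounds do not answer it. They split a hard function between two distant groups of clients, which requires dissimilarity at least of order $\varepsilon$. When $\zeta\ll\varepsilon$, almost every client has an almost correct gradient at every point, and no such split is available.

However, the few clients that are wrong can depend on the point. We construct objectives in which a sequence of queries gradually reveals which part of the network produced it. Only that part then receives wrong gradients. To avoid this, an algorithm must keep drawing on a fraction of order $\theta^2$ of the clients, and the network determines the cost of doing so.

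Our contributions are as follows. All three assume $L\mathcal F/\varepsilon^2\gtrsim\log(2/\theta)$ and unrestricted dimension.

1. We prove a lower bound for every undirected gossip graph, every $\tau$ and every $\zeta>0$ (Theorem 5.4). It covers all randomized algorithms, even with full participation and unlimited messages. To our knowledge, it is the first network-dependent lower bound for nonconvex problems with $\zeta\ll\varepsilon$.

2. For exact gradients and $\zeta\le\varepsilon/40$, we give an upper bound in terms of the same network quantity (Theorem 5.3). On graphs with bounded doubling constant, the bounds match up to constant factors in the round count and in $\theta$.

3. We evaluate both bounds on the clustered networks of [1] (Corollary 5.6). If $K\theta^2$ is large, no topology improves on having no gossip links by more than a constant. If $K\theta^2$ is small, even rings give a speedup linear in $\tau$.

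**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, and $\log$ is the natural logarithm. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $a\asymp b$ if $cb\le a\le Cb$.

## 2 Related Work

**Federated learning with similar clients:** For convex problems, Local SGD improves on minibatch SGD when the gradient dissimilarity is small [2]. Recent upper and lower bounds for that algorithm appear in [3]. The closest nonconvex lower bound is that of Patel et al. [4], for zero-respecting algorithms without gossip. Its heterogeneity term is at most of order $\zeta^2/T$, so it gives no information when $\zeta\ll\varepsilon$.

**Decentralized and hybrid frameworks:** Hybrid methods are analyzed in [1, 5, 6] through the spectral gap. The nonconvex lower bounds in [7, 8] hold on specially chosen graphs and do not keep the dissimilarity small. Tyurin and Richtárik [9] treat general networks with identical or arbitrary objectives. For identical objectives, their optimal method uses the workers closest to a pivot. Vogels et al. [10] explain noise reduction in gossip through neighborhood size. In our setting, neighborhood size matters even without noise. Passing one model between clients, as our method does, is classical [11].

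**Lower bound techniques:** We use the chain function, random rotation and radial compression of Carmon et al. [12], and track information as in the graph oracle model [13]. Arjevani et al. [14] use smooth gates to confine noise to the front of a chain. Our location tags satisfy metric differential privacy [15] and come from the exponential mechanism [16]. The idea that adaptive queries can identify the data behind earlier answers appears in adaptive data analysis [17]. Our new ingredient is a family of nested subspaces for each client, together with smooth objectives that respect those subspaces while remaining close in mean square.

## 3 Preliminaries on Hybrid Federated Optimization

The goal is to find an approximate stationary point of
$$f(\mathbf x)=\frac1N\sum_{i=1}^Nf_i(\mathbf x),\qquad \mathbf x\in\mathbb R^d.$$
The clients are the vertices of an undirected graph $\mathcal G$, whose connected components are the clusters. Its hop distance, written $\operatorname{hop}$, is infinite between clusters.

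A round consists of $\tau$ local steps followed by one server step. In a local step, each client $i$ evaluates $f_i$ and $\nabla f_i$ at one point, then sends messages to its neighbors. In a server step, all clients send messages to the server and receive replies. After $T$ rounds the server outputs $\widehat{\mathbf x}$.

Messages and memory are unrestricted. All parties know $\mathcal G$ and share a random seed. The model contains HA-Fed at every participation level and with any server optimizer.

For an integer $1\le r<\tau$, let $\mu(r)$ be the largest fraction of the $N$ clients lying within $r$ hops of a single client. Set $\mu(\tau)=1$, since the server reaches everyone once per round. For $0<p\le1/e$, define the **speedup**
$$S(p)=\min\Big\{\tau,\ \max_{1\le r\le\tau}\frac{\tau}{r}\log\frac{\mu(r)}p\Big\}\in[1,\tau].\tag{3.1}$$

The **doubling constant** $\lambda$ is the least integer such that, for every real $r\ge1$, each ball of radius $2r$ in $\mathcal G$ is covered by $\lambda$ balls of radius $r$. It equals $1$ for complete clusters, is at most $3$ for rings, and never exceeds the largest cluster size.

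## 4 Proposed Method

The method passes a single model among the clients of a set $\mathcal C$.

---
**Algorithm 1** Relay gradient descent

**Input:** client set $\mathcal C$, phase length $H$, number of phases $I$

1. Set $\mathbf x\leftarrow\mathbf 0$.
2. Repeat $I$ times:
   - Draw a fresh uniform client $i\in\mathcal C$ and deliver $\mathbf x$ to it.
   - Client $i$ performs $H$ updates $\mathbf x\leftarrow\mathbf x-\nabla f_i(\mathbf x)/L$.
3. Output a uniformly random one of the $IH$ query points.

---

Let $r$ attain the inner maximum in (3.1). If $r<\tau$, we take $\mathcal C$ to be a largest ball of radius $r$, and each delivery uses at most $2r$ gossip steps. If $r=\tau$, we take all clients and deliver through the server. A larger set has slower deliveries but permits longer phases, and (3.1) balances these effects.

## 5 Convergence Analysis

**Assumption 5.1** (Smoothness and initial gap). Each $\nabla f_i$ is $L$-Lipschitz, and $f(\mathbf 0)-\inf f\le\mathcal F$.

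**Assumption 5.2** (Bounded dissimilarity). For some $\zeta>0$ and all $\mathbf x$, $\frac1N\sum_i\|\nabla f_i(\mathbf x)-\nabla f(\mathbf x)\|^2\le\zeta^2$.

Assumption 5.4 of [1] with $\alpha=1$ implies Assumption 5.2 with $\zeta^2=\bar\sigma_L^2+\sigma_g^2$. Conversely, Assumption 5.2 implies theirs with $\alpha=1$, $\sigma_g^2=\zeta^2$ and $\sigma_k^2=K\zeta^2$.

Put $\theta=\min\{1,\zeta/\varepsilon\}$. Let $T^*$ be the least $T$ such that, in every dimension, some $T$-round algorithm guarantees $\mathbb E\|\nabla f(\widehat{\mathbf x})\|^2\le\varepsilon^2$ under Assumptions 5.1 and 5.2.

### 5.1 Upper Bound

**Theorem 5.3** (Relay gradient descent). If $\theta\le1/40$, then for every $\mathcal G$ and $\tau$, Algorithm 1 gives
$$T^*\le4+\frac{64L\mathcal F}{\varepsilon^2\,S(400\theta^2)}.$$

### 5.2 Lower Bound

**Theorem 5.4** (All algorithms, every network). There are absolute constants $c_0\in(0,1/e)$ and $C_0$ such that, for every $\mathcal G$ and $\tau$, if $L\mathcal F\ge C_0\varepsilon^2\log(2/\theta)$, then
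$$T^*\ge\frac{c_0}{\log(2\lambda)}\cdot\frac{L\mathcal F}{\varepsilon^2\,S(c_0\theta^2)}.$$
The hard instances also satisfy $\|\nabla f_i\|\le\sqrt{L\mathcal F}$ everywhere.

Exact gradients are a special case of stochastic gradients. The bound therefore holds under any variance bound $\sigma^2$, and under the bounded gradient assumption of [1] whenever $G^2\ge L\mathcal F$.

**Remark 5.5.** The hard objective is a chain of hidden directions. Each client sees a distorted copy of a direction, and the distortion leaves a trace in queries that use the copy. Smoothness lets the objective respond to a trace by distorting the next direction about twice as much. Once the distortion has constant size, the next direction disappears. Few clients respond to any given trace, so the dissimilarity stays small everywhere. Communication can halve the distortion only $\mathcal O(S\log2\lambda)$ times per round.

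**Corollary 5.6** (Clustered networks). Suppose there are $K$ clusters of equal size and $L\mathcal F\ge C_0\varepsilon^2\log(2/\theta)$.

(i) If $K\theta^2\ge1/c_0$, then for all cluster topologies,
$$T^*\asymp\frac{L\mathcal F}{\varepsilon^2\min\{\tau,\log(2/\theta)\}}.$$

(ii) If $K\theta^2\le1/1600$ and the clusters are $\kappa$-dimensional tori with equal side lengths (rings when $\kappa=1$), then, with constants depending only on $\kappa$,
$$T^*\asymp1+\frac{L\mathcal F}{\varepsilon^2\min\{\tau,\ \log(1/\theta)+\tau/(N\theta^2)^{1/\kappa}\}}.$$

For example, let $\tau=N$, $\theta\le1/40$ and $N\theta^2\ge1/c_0$. Without gossip links, the best speedup is of order $\log(1/\theta)$. A single ring raises it to order $1/\theta^2$.

**Corollary 5.7** (An error floor independent of $\tau$). With $K\ge1/c_0$ equal clusters, for all $T,\tau\ge1$, every algorithm has worst-case error
$$\mathbb E\|\nabla f(\widehat{\mathbf x})\|^2\ge c\min\Big\{K\zeta^2,\frac{L\mathcal F}{T\log K}\Big\}$$
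in sufficiently high dimension.

On such networks, no algorithm extends the rate $\mathcal O(1/\sqrt{T\tau M})$ to all $\tau$, even if the clusters are complete.

**Remark 5.8.** The factor $\log(2\lambda)$ cannot be deleted. On a bounded-degree expander with constant $\zeta/\varepsilon$ and $\tau\ge\log N$, we have $S=\mathcal O(\tau/\log N)$. Yet decentralized gradient descent needs only $\mathcal O(L\mathcal F/\varepsilon^2)$ local steps there [18].

## 6 Conclusions

We bounded the acceleration that local steps and gossip can provide on any network. For exact gradients, small dissimilarity and bounded doubling constant, the growth of neighborhoods determines it through (3.1), up to a constant rescaling of $\theta$. Three questions remain open here: the exact rate when $\lambda$ is large, the transition window $K\theta^2\asymp1$, and matching bounds with gradient noise.

## A Preliminaries

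This section constructs the hard objectives.

### A.1 Location tags

Measure distance in rounds by $D(i,i')=\min\{1,\operatorname{hop}(i,i')/\tau\}$. We use strictly positive probability distributions $Q_1,\dots,Q_N$ on a common finite set of *tags*. Their overlaps are $o(i,i')=\sum_a\min\{Q_i(a),Q_{i'}(a)\}$. For parameters $v>0$ and $p\le1$, we require
$$Q_{i'}(a)\le4^{vD(i,i')}Q_i(a)\quad\text{for all }i,i',a,\qquad \frac1N\sum_{i'}\sqrt{o(i,i')}\le p\quad\text{for all }i.\tag{A.1}$$
Lemma D.1 supplies such distributions. Fix a chain length $J$ and let $\ell=\lceil\log_2(J/p)\rceil$.

### A.2 Nested subspaces

A *label* is a pair $(a,m)$ of a tag and an integer $m_0\le m\le\ell+2$, where $m_0=\min_{i,a}\lfloor\log_4Q_i(a)\rfloor$. Let $\omega$ be the vector indexed by labels with $\omega_{a,m}=2^m$. For real $h\ge0$, put
$$A_{i,h}=\{(a,m):4^m\le4^hQ_i(a)\},$$
and let $\omega_{i,h}$ be $\omega$ with its entries outside $A_{i,h}$ set to zero.

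For integers $0\le k\le\ell+2$, summing geometric series shows that $W_k=\|\omega_{i,k}\|^2$ satisfies
$$4^{k-1}\le W_k\le\tfrac43\,4^k,\qquad\langle\omega_{i,k},\omega_{i',k}\rangle\le\tfrac43\,4^k\,o(i,i').\tag{A.2}$$
The shift $m\mapsto m+1$ gives $W_{k+1}\ge4W_k$ for $k\le\ell+1$. Since $o\le\sqrt o$, the Gram matrix of $(\omega_{i,k})_i$ has row sums at most $\frac434^kNp$. Its entries are nonnegative, so this bounds its norm. Hence, for all $y$,
$$\frac1N\sum_i\langle\omega_{i,k},y\rangle^2\le\tfrac43\,4^kp\,\|y\|^2.\tag{A.3}$$

Let $\mathcal H$ be the space of pairs $\xi=(z,y)$, with $z$ real and $y$ indexed by labels. Write $u=(1,0)$. Define
$$V_{i,h}=\{(z,y):\operatorname{supp}y\subseteq A_{i,h},\ z=\langle\omega,y\rangle\}\quad(h\ge0),\qquad V_{i,h}=\{0\}\quad(h<0).$$
In $\mathcal H^J$, set $\mathcal V_{i,\nu}=\prod_{j=1}^JV_{i,\nu-j}$. These subspaces increase with $\nu$, and (A.1) gives
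$$\mathcal V_{i',\nu}\subseteq\mathcal V_{i,\nu+vD(i,i')}.\tag{A.4}$$

Now fix a client $i$ and suppress it in the notation. Let $P_k$ be the orthogonal projection onto $V_{i,k}$, and let $\Pi_k=P_k-P_{k-1}$. The $\Pi_k$ project onto mutually orthogonal subspaces.

Put $\delta_k=1/(1+W_k)$, with $\omega_{i,-1}=0$ and $W_{-1}=0$. Then $P_ku=\delta_k(W_k,\omega_{i,k})$, because this vector lies in $V_{i,k}$ and the residual $\delta_k(1,-\omega_{i,k})$ is orthogonal to $V_{i,k}$. Writing $y^{[k]}=\langle\omega_{i,k},y\rangle$, we obtain
$$z^{[k]}:=\langle P_ku,\xi\rangle=(1-\delta_k)z+\delta_ky^{[k]},\qquad\|u-P_ku\|^2=\delta_k,\qquad\|\Pi_ku\|^2\le\delta_{k-1}\le4^{2-k}.\tag{A.5}$$
Thus $z^{[k]}$ is the client's distorted copy of $z$ at level $k$, and $z^{[-1]}=0$.

### A.3 Local objectives

Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Let $\Phi(b)=2\pi+4\arctan b$ and $\varphi(a,b)=-\Psi(a)\Phi(b)$. For $\boldsymbol\xi=(\xi_1,\dots,\xi_J)$ with $\xi_j=(z_j,y_j)$, and with the constant block $\xi_0=u$, the reference chain is
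$$F(\boldsymbol\xi)=\sum_{j=1}^J\varphi(z_{j-1},z_j).$$
Fix an absolute constant $\varrho$ with $|\partial F/\partial z_j|\le\varrho-1$. We work on $\mathcal X=\{\boldsymbol\xi:\max_j\|\xi_j\|<3\varrho\}$.

We need squared norms that ignore very small coordinates. Choose an orthonormal basis of $\mathcal H$ in which every $V_{i,h}$ is spanned by an initial segment, and use it in every block. Put $\varsigma=2^{-\ell}/(200\sqrt{J\dim\mathcal H})$. Define $q$ by $q(0)=q'(0)=0$ and $q''(x)=2\Psi(|x|/(2\varsigma))$. Then $q=0$ on $[-\varsigma,\varsigma]$ and $q(x)\ge(|x|-2\varsigma)_+^2$.

For a projection $\Pi$ onto a span of basis vectors, let $q_\Pi$ be the sum of $q$ over those coordinates. Since $q\ge0$ and $0\le q''\le2$,
$$\sqrt{q_\Pi(\xi)}\ge\|\Pi\xi\|-\frac{2^{-\ell}}{100},\qquad|\langle\nabla q_\Pi,w\rangle|\le2\sqrt{q_\Pi}\,\|\Pi w\|,\qquad0\preceq\nabla^2q_\Pi\preceq2\Pi.\tag{A.6}$$

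Write $\varphi_{j,k}=\varphi(z_{j-1}^{[k]},z_j^{[k]})$, so that $\varphi_{j,-1}=0$. For $1\le j\le J$ and $0\le k\le\ell$, let
$$R_{j,k}=\varphi_{j,k-1}-\varphi_{j,k},\qquad Y_{j,k}=\max\big\{|y_{j'}^{[k']}|:\ j'\in\{j-1,j\},\ k-1\le k'\le k+2\big\}.$$
The number $Y_{j,k}$ measures the client's trace. By (A.5), there is an absolute constant $C_1$ such that
$$|R_{j,k}|\le C_14^{-k}(1+Y_{j,k})\quad\text{on }\mathcal X.\tag{A.7}$$

Let $\operatorname{cl}(x)=x\,[1-\Psi(|x|/(4C_1))]$. This function is smooth, compactly supported, and equal to $x$ for $|x|\le2C_1$. Let $\Pi^\perp_\nu$ project $\mathcal H^J$ onto $\mathcal V_{i,\nu}^\perp$. Define
$$\begin{aligned}
\beta_{j,k}&=\Psi\big(4^{k+5}q_{\Pi_{k+2}}(\xi_{j-1})\big),\\
B_{j,k}&=R_{j,k}-\beta_{j,k}\,4^{-k}\operatorname{cl}(4^kR_{j,k}),\\
\Lambda_{j,k}&=1-\Psi\big(64\cdot2^{k/2}q_{\Pi^\perp_{j+k}}(\boldsymbol\xi)\big).
\end{aligned}$$
The objective of client $i$ is
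$$F_i=\sum_{j=1}^J\Big(\varphi_{j,\ell}+\sum_{k=0}^{\ell}\Lambda_{j,k}B_{j,k}\Big).\tag{A.8}$$

### A.4 Random embedding

Let $U_1,\dots,U_J$ be independent, uniformly random linear isometries from $\mathcal H$ into $\mathbb R^{d_1}$. On $\mathbb R^{d_1}$ define
$$\Gamma(x)=\frac{x}{\|x\|}\int_0^{\|x\|}\big[1-\Psi(r/(2\varrho))\big]\,dr.$$
This map is the identity for $\|x\|\le\varrho$ and has norm at most $2\varrho$. It is $1$-Lipschitz, and its second derivative is bounded by $C$.

Let $\operatorname{Hub}$ be the nonnegative function with $\operatorname{Hub}(0)=0$ and gradient $x\min\{1,\varrho/\|x\|\}$. For $\mathbf x=(x_1,\dots,x_J)$, put
$$\xi_j(\mathbf x)=U_j^\top\Gamma(x_j),\qquad g_i(\mathbf x)=F_i(\boldsymbol\xi(\mathbf x))+\sum_j\operatorname{Hub}(x_j).\tag{A.9}$$
Let $g$ be the average of the $g_i$, and let $g^\circ$ be (A.9) with $F$ in place of $F_i$.

## B Proof of Theorem 5.3: Upper Bound

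Put $p=400\theta^2$, and choose $r$ and $\mathcal C$ as in Section 4. Then $\mu(r)>p$. Set
$$H=\min\{\tau,\ 1+\lfloor\log_4(\mu(r)/p)\rfloor\},\qquad I=\lceil16L\mathcal F/(H\varepsilon^2)\rceil.$$
At any fixed point, a uniform client in $\mathcal C$ has mean-square gradient error at most $\zeta_{\mathcal C}^2=\zeta^2/\mu(r)$. The number $a=2^H\zeta_{\mathcal C}$ satisfies $a^2\le\varepsilon^2/100$.

Condition on the starting point $\mathbf x_0$ of a phase. Let $\mathbf x_s$ be the iterates of the phase. Let $\mathbf y_s$ be the iterates of gradient descent on $f$ from $\mathbf x_0$ with step $1/L$, and put $G_s=\|\nabla f(\mathbf y_s)\|$.

The points $\mathbf y_s$ do not depend on the sampled client. Hence $a_s=L(\mathbb E\|\mathbf x_s-\mathbf y_s\|^2)^{1/2}$ satisfies $a_{s+1}\le2a_s+\zeta_{\mathcal C}$, and so $a_s\le a$ for $s\le H$. Smoothness and $G_H\le2G_{H-1}$ give
$$\mathbb Ef(\mathbf x_H)\le f(\mathbf x_0)-\frac1{2L}\sum_{s<H}G_s^2+\frac{G_Ha+a^2/2}L\le f(\mathbf x_0)-\frac1{4L}\sum_{s<H}G_s^2+\frac{9a^2}{2L}.$$
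Also $\mathbb E\|\nabla f(\mathbf x_s)\|^2\le2G_s^2+2a^2$. Summing over the phases,
$$\mathbb E\|\nabla f(\widehat{\mathbf x})\|^2\le\frac{8L\mathcal F}{IH}+38a^2\le\varepsilon^2.$$

It remains to count rounds. If $r=\tau$, the method uses $I$ rounds and $H\ge S(p)/\log4$. If $r<\tau$, it uses at most $\lceil I(H+2r)/\tau\rceil$ rounds. In that case $H+2r\le3\tau$, and $H\ge\min\{\tau,\log_4(\mu(r)/p)\}$ gives $(H+2r)/(H\tau)\le4/S(p)$. Both cases yield the stated bound. $\square$

## C Proof of Theorem 5.4: Lower Bound

We use either the functions (A.8), or the homogeneous choice $F_i=F$ with $\mathcal H=\mathbb R$.

**Verifying the assumptions.** By Lemma D.3, in both cases $F_i$ has a bounded Hessian and a bounded gradient in each block. The chain rule gives an absolute constant $C_2\ge1$ such that each $g_i$ is $C_2$-smooth and
$$\|\nabla g_i\|^2\le C_2J,\qquad g(\mathbf 0)-\inf g\le C_2J,\qquad\frac1N\sum_i\|\nabla g_i-\nabla g^\circ\|^2\le C_2p.$$
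Choose
$$p=\frac{\theta^2}{16C_2},\qquad J=\Big\lfloor\frac{L\mathcal F}{16C_2^2\varepsilon^2}\Big\rfloor,\qquad f_i(\mathbf x)=\frac{16C_2\varepsilon^2}L\,g_i\Big(\frac{L\mathbf x}{4C_2\varepsilon}\Big).$$
This rescaling multiplies gradients by $4\varepsilon$. A variance is at most the mean square about any center, so Assumption 5.2 holds. Assumption 5.1 and the bound $\|\nabla f_i\|^2\le L\mathcal F$ follow by substitution. If $C_0$ is large enough, then $\ell+1\le J/2$.

**The gradient is large whenever $z_J<1$.** Work in the coordinates of $g$. Let $j\ge1$ be the first index with $z_j<1$, so that $\Psi(z_{j-1})=1$.

- If $\|x_j\|>\varrho$, block $j$ of $\nabla g^\circ$ has norm at least $\varrho-(\varrho-1)=1$.
- Otherwise, the component of this block along $U_ju$ is at most $z_j-\Phi'(z_j)$. This is at most $-1$, because $\Phi'\ge0$ everywhere and $\Phi'\ge2$ on $[-1,1]$.

Since $\|\nabla g-\nabla g^\circ\|\le\sqrt{C_2p}\le1/4$, we have $\|\nabla f\|\ge3\varepsilon$ at the corresponding point.

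It now suffices to show that the output has $z_J<1$ with probability at least $1/2$. Averaging over the $U_j$ then gives a fixed instance with $\mathbb E\|\nabla f(\widehat{\mathbf x})\|^2>\varepsilon^2$.

Let $S=S(p/100)$. Index queries by $(i,t,s)$, with client $i$, round $0\le t<T$ and step $0\le s<\tau$. Index the output by $(1,T,0)$.

**Case 1: $S\le\tau/12$.** Use (A.8) with the tags of Lemma D.1, so $v=24S\log_2(2\lambda)$. Assign to $(i,t,s)$ the subspaces
$$\mathcal V=\mathcal V^+=\mathcal V_{i,\nu(t,s)},\qquad\nu(t,s)=\ell+1+v(2t+s/\tau).$$
Within a round, information moves one hop per step while $\nu$ grows by $v/\tau$. Between queries in different rounds, $\nu$ grows by at least $v$. Thus (A.4) gives condition (i) of Lemma D.4, and Lemma D.2 gives condition (ii).

If $T<J/(4v)$, then $\nu(T,0)<J$, so the last block of the output's subspace is zero. Lemma D.4 gives $|z_J|<\varsigma<1$ with probability at least $1/2$. Hence $T^*\ge J/(96S\log_2(2\lambda))$.

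**Case 2: $S>\tau/12$.** Use $F_i=F$ and $\varsigma=1/2$. For $(i,t,s)$, let $\mathcal V$ consist of the first $t\tau+s$ blocks, and let $\mathcal V^+$ contain one more block. Both conditions of Lemma D.4 hold, the second because $\Psi$ vanishes on $(-\infty,\frac12]$. If $T\tau<J$, the output has $z_J<1$ with probability at least $1/2$. Hence $T^*\ge J/\tau\ge J/(12S)$.

Since $S(\cdot)$ is nonincreasing, the theorem follows for a small enough $c_0$. $\square$

*Proof of Corollary 5.6.* (i) Adding edges cannot increase $T^*$, so for the lower bound we complete every cluster. Then $\lambda=1$ and $\mu(r)=1/K\le c_0\theta^2$ for $r<\tau$. Thus $S(c_0\theta^2)=\min\{\tau,\log(1/(c_0\theta^2))\}$. For the upper bound, if $\theta\le1/40$, use Theorem 5.3 and the term $r=\tau$ of (3.1). Otherwise, gradient descent through the server takes $\lceil2L\mathcal F/\varepsilon^2\rceil$ rounds.

(ii) Here constants may depend on $\kappa$. A ball of radius $r\ge1$ contains $\asymp\min\{r^\kappa,N/K\}$ clients, so a packing argument bounds $\lambda$. We claim that, for $p\le1/(4K)$,
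$$S(p)\asymp\min\{\tau,\ \log(1/p)+\tau/(pN)^{1/\kappa}\}.$$
The upper estimate follows from $\mu(r)\le(3r)^\kappa/N$ for $r<\tau$ and from $\log x\le\kappa x^{1/\kappa}$.

For the lower estimate, take the least integer $r\ge1$ whose balls contain at least $2pN$ clients. Then $r\le C\max\{1,(pN)^{1/\kappa}\}$. If $r<\tau$, this radius contributes at least $(\tau/r)\log2$ to (3.1). Otherwise $\tau/r\le1$. In both cases the server contributes $\log(1/p)\ge1$, which proves the claim.

Apply the claim at $p=400\theta^2$ and $p=c_0\theta^2$, and use that $T^*$ is a positive integer. $\square$

*Proof of Corollary 5.7.* Let $\varepsilon^2$ be the stated right-hand side, with $c\le c_0$. Then $c_0\theta^2\ge1/K$, so $\log(2/\theta)\le\log K$. After completing the clusters, $S(c_0\theta^2)\le\log K$. Also $L\mathcal F/\varepsilon^2\ge T\log K/c$. For small $c$, Theorem 5.4 applies and gives $T^*>T$. $\square$

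## D Supporting Lemmas

### D.1 Lemma for location tags

**Lemma D.1.** Let $p\le1$ and $S=S(p/100)\le\tau/12$. Then (A.1) can be satisfied with $v=24S\log_2(2\lambda)$.

*Proof.* Put $b=6S$, $r=\tau/b\ge2$, $\gamma=2\lambda$ and $\bar D=\operatorname{hop}/r$. Then $\min\{b,\bar D\}=bD$.

Choose a maximal set $\mathcal N$ of clients at pairwise $\bar D$-distance greater than $1$. A $\bar D$-ball of radius $2^m$ is covered by $\lambda^{m+1}$ balls of radius $1/2$, each containing at most one point of $\mathcal N$. Since $m+1\le2^m$,
$$\sum_{a\in\mathcal N}\gamma^{-\bar D(i,a)}\le\sum_{m\ge0}\gamma^{-m}\lambda^{m+1}=\gamma.\tag{D.1}$$

A tag is a pair $(\chi,\mathsf c)$, where $\chi$ colors $\mathcal N$ with $n_0=\lceil\gamma^{2b}\rceil$ colors and $\mathsf c$ is a color. Put
$$D_\chi(i,\mathsf c)=\min\{b,\ \bar D(i,\chi^{-1}(\mathsf c))\},$$
where the distance to the empty set is infinite. Under $Q_i$, draw $\chi$ uniformly, and then draw $\mathsf c$ with probability proportional to $\gamma^{-4D_\chi(i,\mathsf c)}$.

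Replacing $i$ by $i'$ changes $D_\chi$ by at most $bD(i,i')$. Each weight and the normalizer therefore change by a factor of at most $\gamma^{4bD(i,i')}$. Since $\gamma^{8b}=4^v$, the first part of (A.1) follows.

By maximality of $\mathcal N$, each normalizer is at least $\gamma^{-4}$. Moreover,
$$\gamma^{-2D_\chi(i,\mathsf c)}\le\gamma^{-2b}+\sum_{a:\chi(a)=\mathsf c}\gamma^{-2\bar D(i,a)}.$$
Bound $\min\{Q_i,Q_{i'}\}$ by $\sqrt{Q_iQ_{i'}}$ and expand. Distinct points of $\mathcal N$ share a color with probability $1/n_0$, so (D.1) gives
$$o(i,i')\le\gamma^4\Big[n_0\gamma^{-4b}+2\gamma^{1-2b}+\sum_{a\in\mathcal N}\gamma^{-2\bar D(i,a)-2\bar D(i',a)}+\frac{\gamma^2}{n_0}\Big].$$
The remaining sum is at most $\gamma^{1-\bar D(i,i')}$, by the triangle inequality and (D.1). Hence
$$o(i,i')\le\gamma^4(2+3\gamma+\gamma^2)\gamma^{-bD(i,i')}\le\gamma^{8-bD(i,i')}.$$
As $o\le1$ and $\gamma\ge2$, this implies $o\le2^{8-bD}$, and so $\sqrt o\le16e^{-2SD}$.

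Let $p_0=p/100$. Since $S<\tau$, definition (3.1) gives $\mu(r')\le p_0e^{Sr'/\tau}$ for $1\le r'\le\tau$. For every $x\ge0$, the fraction of clients with $D(i,i')\le x$ is therefore at most $ep_0e^{Sx}$. (For $x<1/\tau$, bound it by $\mu(1)$.) Thus
$$\frac1N\sum_{i'}\sqrt{o(i,i')}\le16\int_0^\infty2Se^{-2Sx}\,ep_0e^{Sx}\,dx=32ep_0\le p.\qquad\square$$

### D.2 Lemma for the information in a query

**Lemma D.2.** Let $\nu\ge\ell+1$, and let $P$ project onto $\mathcal V_{i,\nu}$. If $\|\boldsymbol\xi-P\boldsymbol\xi\|<\varsigma$, then $F_i(\boldsymbol\xi)=F_i(P\boldsymbol\xi)$.

*Proof.* Call a function *visible* if it has the same value at $\boldsymbol\xi$ and $P\boldsymbol\xi$ for all such $\boldsymbol\xi$. Every $q_\Pi$ is visible, because $P$ only deletes basis coordinates of size below $\varsigma$.

Fix $j$ and put $k_0=\max\{-1,\min\{\ell,\lfloor\nu-j\rfloor\}\}$. For $k\le k_0$, both $z_{j-1}^{[k]}$ and $z_j^{[k]}$ are visible. Hence $\varphi_{j,k_0}$ is visible, and so is $\Lambda_{j,k}B_{j,k}$ for $0\le k\le k_0$.

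Now let $k_0<k\le\ell$. Then $\nu<j+k$, which forces $j\ge2$. Since $\mathcal V_{i,\nu}\subseteq\mathcal V_{i,j+k}$, we have $\Lambda_{j,k}=1$. Block $j-1$ lies within $\varsigma$ of $V_{i,k+1}$, which is orthogonal to the range of $\Pi_{k+2}$. Hence $\beta_{j,k}=0$ and $\Lambda_{j,k}B_{j,k}=R_{j,k}$.

These terms telescope. The $j$-th summand of (A.8) thus equals $\varphi_{j,k_0}+\sum_{k=0}^{k_0}\Lambda_{j,k}B_{j,k}$, which is visible. $\square$

### D.3 Lemma for smoothness and dissimilarity

**Lemma D.3.** On $\mathcal X$, the quantities $|F_i-F|$, $\|\nabla F_i-\nabla F\|$ and $\|\nabla^2F_i\|$ are at most $C$ for every client. Moreover,
$$\frac1N\sum_i\|\nabla F_i-\nabla F\|^2\le Cp.$$

*Proof.* **Step 1: the top level.** By (A.5), $\sum_j\varphi_{j,\ell}$ differs from $F$ by at most $CJ2^{-\ell}\le Cp$ in value and in gradient. Its Hessian is bounded by $C$, because each block occurs in at most two summands. It remains to treat the terms $E_{j,k}=\Lambda_{j,k}B_{j,k}$.

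**Step 2: one term.** Drop the indices $j,k$. In this step $\xi=(\xi_{j-1},\xi_j)$, and $\partial$ is the derivative in a direction $w=(w_{j-1},w_j)$, with $w_0=0$. Projections act on both blocks.

In each block, $z^{[k]}-z^{[k-1]}$ is the inner product with $\Pi_ku$, whose norm is at most $2^{2-k}$. The derivatives of $\varphi$ up to order three are bounded, and $\|\xi\|\le C$. Therefore
$$|R|\le C2^{-k},\qquad|\partial R|\le C2^{-k}\big(\|\Pi_kw\|+\|\Pi_k\xi\|\|w\|\big),\qquad|\partial^2R|\le C2^{-k}\|w\|^2.$$
By (A.6), $|\partial\beta|\le C2^k\|\Pi_{k+2}w\|$ and $|\partial^2\beta|\le C4^k\|\Pi_{k+2}w\|^2$.

The factor $4^{-k}\operatorname{cl}(4^kR)$ is bounded by $C4^{-k}$. Its first two derivatives are bounded by $C|\partial R|$ and $C(|\partial^2R|+4^k|\partial R|^2)$. The product rule gives
$$|B|\le2|R|,\qquad\|\nabla B\|\le C2^{-k},\tag{D.2}$$
$$|\partial^2B|\le C\big[(2^{-k}+\|\Pi_k\xi\|^2)\|w\|^2+\|\Pi_kw\|^2+\|\Pi_{k+2}w\|^2\big].\tag{D.3}$$
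Finally, (A.6) gives
$$\|\nabla\Lambda\|\le C2^{k/4},\qquad\|\nabla^2\Lambda\|\le C2^{k/2}.\tag{D.4}$$

**Step 3: a term vanishes without a trace.** We show that $Y_{j,k}<1/8$ implies $B_{j,k}=0$.

If $z_{j-1}\le1/2$, then (A.5) shows that $z_{j-1}^{[k-1]}$ and $z_{j-1}^{[k]}$ are at most $1/2$. Thus $R_{j,k}=B_{j,k}=0$.

Suppose instead that $z_{j-1}>1/2$. Since $W_{k+2}\ge4W_{k+1}\ge4$, we have $\delta_{k+2}\le\frac25\delta_{k+1}$. By (A.5),
$$\langle\Pi_{k+2}u,\xi_{j-1}\rangle\ge\frac{\delta_{k+1}-\delta_{k+2}}2-\frac{\delta_{k+1}+\delta_{k+2}}8\ge\frac{\delta_{k+1}}8.$$
Using $\|\Pi_{k+2}u\|\le\sqrt{\delta_{k+1}}$ and (A.2), we get
$$\|\Pi_{k+2}\xi_{j-1}\|\ge\sqrt{\delta_{k+1}}/8\ge2^{-k}/22.$$
By (A.6), $q_{\Pi_{k+2}}(\xi_{j-1})\ge4^{-k-5}$, so $\beta_{j,k}=1$. By (A.7), $4^k|R_{j,k}|\le2C_1$. Hence $B_{j,k}=R_{j,k}-R_{j,k}=0$.

**Step 4: few terms are active.** Fix $\boldsymbol\xi\in\mathcal X$. Call $E_{j,k}$ *active* unless it vanishes in a neighborhood of $\boldsymbol\xi$. An active term satisfies
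$$Y_{j,k}\ge\tfrac18,\qquad\|\xi_{j-1}\|\ge\tfrac12,\qquad\operatorname{dist}(\boldsymbol\xi,\mathcal V_{i,j+k})\le\tfrac14\,2^{-k/4}.\tag{D.5}$$
These follow, respectively, from Step 3, from the support of $\Psi$ in $\varphi$, and from (A.6) applied to $\Lambda_{j,k}$.

Let $j^*\ge0$ be the last index with $\|\xi_{j^*}\|\ge1/2$. Blocks of $\mathcal V_{i,j+k}$ beyond $j+k$ are zero, so (D.5) forces $j^*-k\le j\le j^*+1$. Thus at level $k$, the active terms of all clients lie in a common window of $k+2$ indices.

**Step 5: bounds for one client.** By (D.2) and (D.4), $E_{j,k}$ and its gradient are at most $C2^{-3k/4}$. The terms of its Hessian that differentiate $\Lambda_{j,k}$ are at most $C2^{-k/2}$. Both bounds remain summable in $k$ after multiplication by $k+2$.

The other Hessian terms are $\Lambda_{j,k}\nabla^2B_{j,k}$. Since the $\Pi_k$ are mutually orthogonal, summing (D.3) over $k$ gives at most $C(\|w_{j-1}\|^2+\|w_j\|^2)$. Summing over $j$ completes the first three bounds.

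**Step 6: mean square over clients.** Fix $j,k$, and let $\mathcal I$ be the set of clients whose term $E_{j,k}$ is active. If $\mathcal I$ is nonempty, choose $i_0\in\mathcal I$.

For $y\in\{y_{j-1},y_j\}$, write $y=y^{\rm in}+y^{\rm out}$, where $y^{\rm in}$ is the restriction to $A_{i_0,k+2}$. Condition (D.5) for $i_0$ gives $\|y^{\rm out}\|\le2^{-k/4}$. For each level $k'$ in the definition of $Y_{j,k}$, (A.2) and (A.3) yield
$$|\langle\omega_{i,k'},y^{\rm in}\rangle|\le C2^k\sqrt{o(i,i_0)},\qquad\frac1N\sum_i\langle\omega_{i,k'},y^{\rm out}\rangle^2\le C2^{3k/2}p.$$
For every $i\in\mathcal I$, one of these sixteen inner products has magnitude at least $1/16$. Markov's inequality and (A.1) therefore give
$$|\mathcal I|/N\le C2^kp+C2^{3k/2}p\le C2^{3k/2}p.$$

For an active client, $1+Y_{j,k}\le9Y_{j,k}$. By (A.7), (D.2) and (D.4), every client thus satisfies
$$\|\nabla E_{j,k}\|\le C2^{-k}\,\mathbf 1\{i\in\mathcal I\}+C2^{-7k/4}\,Y_{j,k}.$$
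By (A.3), the mean square of $Y_{j,k}$ over clients is at most $C4^kp$. Hence the root mean square of $\|\nabla E_{j,k}\|$ is at most $C2^{-k/4}\sqrt p$. Minkowski's inequality, with Steps 1 and 4, gives
$$\Big(\frac1N\sum_i\|\nabla F_i-\nabla F\|^2\Big)^{1/2}\le Cp+C\sqrt p\sum_{k\ge0}(k+2)2^{-k/4}\le C\sqrt p.\qquad\square$$

### D.4 Lemma for the random embedding

**Lemma D.4.** Consider a $T$-round algorithm on (A.9), and regard its output as a final, unanswered query. Assign to each query $\alpha$ fixed subspaces $\mathcal V_\alpha\subseteq\mathcal V_\alpha^+$, each a product of subspaces of $\mathcal H$. Suppose that:

(i) $\mathcal V^+_{\alpha'}\subseteq\mathcal V_\alpha$ whenever the answer to $\alpha'$ can influence $\alpha$;

(ii) for each answered query $\alpha$ of client $i$, $F_i(\boldsymbol\xi)=F_i(P_\alpha^+\boldsymbol\xi)$ whenever $\operatorname{dist}(\boldsymbol\xi,\mathcal V_\alpha)<\varsigma$, where $P_\alpha^+$ projects onto $\mathcal V_\alpha^+$.

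If $d_1$ is large enough, then with probability at least $1/2$, every query satisfies $\operatorname{dist}(\boldsymbol\xi(\mathbf x_\alpha),\mathcal V_\alpha)<\varsigma$.

*Proof.* Let $U$ be the block-diagonal map with blocks $U_j$. Consider a modified execution in which query $\alpha$ is answered using $F_i\circ P_\alpha^+$ in place of $F_i$. This answer depends only on the query point and on the restriction of $U$ to $\mathcal V_\alpha^+$. By (i) and induction, $\mathbf x_\alpha$ is a function of the seed and of the restriction of $U$ to $\mathcal V_\alpha$.

Condition on these two objects. If $V$ is block $j$ of $\mathcal V_\alpha$, then $U_j$ restricted to $V^\perp$ is a uniform isometry into $(U_jV)^\perp$. Since $\|\Gamma\|\le2\varrho$,
$$\mathbb E\operatorname{dist}^2(\boldsymbol\xi(\mathbf x_\alpha),\mathcal V_\alpha)\le\frac{4\varrho^2J\dim\mathcal H}{d_1}.$$
Take $d_1\ge8\varrho^2J\dim\mathcal H\,(N\tau T+1)/\varsigma^2$. By Markov's inequality and a union bound, all these distances are below $\varsigma$ with probability at least $1/2$.

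On that event, (ii) shows that the modified and true objectives agree in a neighborhood of each answered query. Their values and gradients therefore agree there. By induction, the two executions coincide. $\square$
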